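# Additive Outcome Scales: Learning When the Quantile Comparator is a CATE

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional quantile comparator (CQC) sends an untreated outcome to the treated outcome of equal conditional rank. Its simplest examples become additive effects once the outcome is measured on the right scale. We ask how well this scale can be learned when the covariate defines $m$ strata. Each CQC is then estimable at the root-$n$ rate, but the scale need not be. Its rate depends on how closely the ratios of the effects can be approximated by fractions with a common denominator. We find the local minimax rate, up to constants, at every vector of effects, for densities of smoothness $t\in[0,1)$ and a scale of smoothness $s\ge1+t$. For almost every vector of effects the rate is $n^{-\rho+o(1)}$, where
$$\rho=\frac{s}{2\{s+(\frac1{m-1}-t)_+\}},$$
and root-$n$ estimation is possible exactly when $(m-1)t>1$. Two strata never give the root-$n$ rate, however smooth the model, while three can.

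## 1 Introduction

Givens et al. (2024) proposed the CQC as an alternative to the conditional average treatment effect (CATE). One of their motivating examples is a treatment that halves blood pressure, which has a simple CQC and may have a complicated CATE. An analyst who recorded log blood pressure would, however, find a constant CATE. This raises a question: **if some scale turns the CQC into a CATE, how well can the data find it?** On such a scale one number per stratum describes the effect at every quantile.

Existing CQC theory concerns the comparator itself, estimated by inversion (Givens et al., 2024) or through a parameterisation (Givens et al., 2026). Athey et al. (2023) treat parametric models for the unconditional comparator, which goes back to Doksum (1974). The search for an additive scale is older (Box and Cox, 1964), and Levine (1970) studied when a family of curves can be transformed into parallel lines.

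The closest estimation results concern transformation models with an unknown error law. Horowitz (1996), Chen (2002) and Chiappori et al. (2015) estimate the transformation at the root-$n$ rate, using a continuously distributed regressor. The closest identification result is that of D'Haultfœuille and Février (2015). In a triangular model with a discrete instrument, they compose quantile–quantile maps and obtain identification from dense orbits. Their idea also identifies our scale, but it gives no rate. We know of no earlier minimax rate for the scale with finitely many strata.

Two of our tools come from dynamics. Simultaneous rational approximation governs the linearisation of commuting circle maps (Herman, 1979; Moser, 1990). Maps close to the identity can be approximated to high order by flows (Neishtadt, 1984). We prove the versions we need, which must allow noisy maps, low smoothness and arbitrary effects.

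This paper makes three contributions:

- It gives an estimator of the scale that needs no knowledge of the effects (Theorem 1).
- It proves a matching lower bound at every vector of effects, with no logarithmic gap (Theorem 2).
- It determines when root-$n$ estimation is possible (Corollary 1 and Proposition 2).

## 2 Set-up

We observe $n$ IID copies of $(Y,X,A)$, with outcome $Y\in\mathbb R$, stratum $X\in[m]=\{1,\dots,m\}$, $m\ge2$, and treatment $A\in\{0,1\}$. Let $F_a(\cdot|x)$ be the CDF of $Y$ given $X=x,A=a$, assumed continuous and strictly increasing. The CQC is
$$g^*(y|x)=F_1^{-1}\big(F_0(y|x)\,\big|\,x\big).$$

### 2.1 Introducing the additive scale

**Definition 1 (Additive scale).** An increasing bijection $\psi:\mathbb R\to\mathbb R$ is an *additive scale* with *effects* $\tau\in\mathbb R^m$ if
$$\psi(g^*(y|x))=\psi(y)+\tau_x\qquad\text{for all }y,x.\tag{1}$$

Equivalently, treatment shifts the law of $\psi(Y)$ in stratum $x$ by $\tau_x$. Thus $\tau_x$ is the CATE of $\psi(Y)$ whenever the means exist. The untreated laws of different strata may be unrelated.

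We fix the origin and unit by $\psi(0)=0$ and $\tau_1=1$. Taking stratum 1 to have the largest absolute effect, and exchanging the arms if necessary, gives $\tau\in\mathcal T:=\{1\}\times[-1,1]^{m-1}$. Our loss is
$$\|\hat\psi-\psi\|:=\sup_{|y|\le1}|\hat\psi(y)-\psi(y)|.$$

Write $\Phi,\varphi$ for the standard normal CDF and density. Fix $t\in[0,1)$, $s\ge1+t$, $L\ge6$, $0<\xi\le1/(2m)$ and $0<\eta\le\varphi(2L^3)/2$. The last bound ensures that the model contains laws close to the normal.

**Assumption 1.** Equation (1) holds, and:

(a) $\mathbb P(X=x,A=a)\ge\xi$ for all $x,a$.

(b) $\psi$ lies in the class $\Psi$ of functions that vanish at $0$, have difference quotients in $[1/L,L]$, and are $s$-smooth in the following sense. With $\ell=\lceil s\rceil-1$, the derivatives of orders $1,\dots,\ell$ are bounded by $L$, and $\psi^{(\ell)}$ is $(s-\ell)$-Hölder with constant $L$.

(c) Given $X=x,A=0$, the variable $\psi(Y)$ has a density $p_x$. On $[-L^3-1,L^3+1]$ it satisfies $\eta\le p_x\le L$ and $|p_x(u)-p_x(v)|\le L|u-v|^t$.

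Part (a) is overlap. When $t=0$, part (c) only bounds the density above and below, which is enough to estimate each CQC at the root-$n$ rate. The condition $s\ge1+t$ makes the densities $t$-smooth on the observed scale as well.

For $\tau\in\mathcal T$, the *local model* $\mathcal P_n(\tau)$ consists of all triples $(P,\psi,\tau')$ satisfying Assumption 1 with $\tau_1'=1$ and $\|\tau'-\tau\|_\infty\le n^{-1/2}$. Unless stated otherwise, constants depend only on $(m,s,t,L,\xi,\eta)$ and on a confidence level $\delta$. They do not depend on $\tau$.

### 2.2 Exploring the additive scale

**Example 1 (Two strata).** Suppose $g^*(y|1)=y+1$ and $g^*(y|2)=y+\frac12$. Both $y$ and $y+\sin(4\pi y)/(8\pi)$ are additive scales, so the scale is not identified.

Now take the second effect to be $1/\sqrt2$. Composing the two CQCs and their inverses sends $0$ to each point $\psi^{-1}(i+j/\sqrt2)$ with $i,j\in\mathbb Z$. These points are dense and determine $\psi$. Resolving a short interval takes a long composition, and every step adds estimation error.

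To quantify this, put
$$\langle k\tau\rangle:=\max_x\operatorname{dist}(k\tau_x,\mathbb Z).$$
Adding a wave of amplitude $a$ and integer frequency $k$ to the identity scale disturbs (1) by about $a\langle k\tau\rangle$. The frequencies that are hard to detect are therefore the approximate common denominators of the effects.

**Definition 2 (Resolution).** For $j\ge0$ let $q_j:=\min\{k\ge1:\langle k\tau\rangle\le2^{-j}\}$. For $\varepsilon\in(0,1]$ define
$$S_J:=\varepsilon\sum_{j=0}^J2^jq_j^{-t},\qquad \Omega_t(\tau,\varepsilon):=\max_{J\ge0}\,\min\{q_J^{-s},S_J\}.$$

Smoothness allows an amplitude of order $q_J^{-s}$ at frequency $q_J$. The sum $S_J$ measures the total amplitude that sampling noise can hide at frequencies $q_0,\dots,q_J$.

The maximum is attained, since either $q_j\to\infty$, or $q_j$ is eventually constant and $S_J\to\infty$. Taking $J=0$ shows that $\Omega_t\ge\varepsilon$.

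## 3 Estimation procedure

We estimate the CQCs and then choose the scale and effects that make the residual in (1) smallest. The norm used for the residual determines the rate.

### 3.1 Estimating the scale from any CQC estimator

Let $\Theta:=\Psi\times(\{1\}\times[-2,2]^{m-1})$. Equation (1) is linear in $(\psi,\tau)$, so minimising the supremum norm of its residual is a convex problem.

**Proposition 1.** Suppose (1) holds with $\psi\in\Psi$ and $\tau\in\mathcal T$. Suppose also that $|\hat g(y|x)-g^*(y|x)|\le\varepsilon\le1$ for all $x$ and $|y|\le L^2$. If $(\hat\psi,\hat\tau)$ minimises
$$\max_x\sup_{|y|\le L^2}|\phi(\hat g(y|x))-\phi(y)-b_x|$$
over $(\phi,b)\in\Theta$, then $\|\hat\psi-\psi\|\le C\,\Omega_0(\tau,\varepsilon)$.

This statement is deterministic. It therefore also applies to any uniformly accurate CQC estimator evaluated at $m$ values of a continuous covariate.

### 3.2 Exploiting smoothness of the densities

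When $t>0$, the error of the empirical CQC has little weight on sparse sets of high frequencies. We require the same of the fitted residual.

Let $\mathcal M_q$ be the set of $1$-periodic complex measures $\nu$ that have total variation at most one per period, satisfy $\hat\nu(0)=0$, and are such that distinct elements of $\{0\}\cup\{k:\hat\nu(k)\ne0\}$ differ by at least $q$. Let $\mathcal Z$ be the set of $C^2$ functions $\zeta$ supported in $[-3,3]$ with $|\zeta''|\le1$. Define
$$\mathcal Q_q(R):=\sup_{\zeta\in\mathcal Z,\ \nu\in\mathcal M_q}\Big|\int_{\mathbb R}\zeta R\,d\nu\Big|.$$
With $\varepsilon=n^{-1/2}$, $\theta=t/s$ and $I=[-L^3,L^3]$, put
$$\|R\|_*:=\sup_I|R|+\sup_{u,v\in I}\frac{|R(u)-R(v)|}{(|u-v|+\varepsilon)^\theta}+\sup_{q\in\mathbb N}\frac{\mathcal Q_q(R)}{q^{-t}+\varepsilon^\theta}.$$
We have $\theta<1/2$ and $\theta\le\min(t,1-1/s)$. Also
$$\mathcal Q_q(R)\le C\sup_{[-3,3]}|R|,\qquad \|R\|_*\le C\varepsilon^{-\theta}\sup_I|R|.\tag{2}$$

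**Algorithm 1 (Minimum residual estimator of the scale).**

1. In each cell $(x,a)$, with ordered outcomes $Y_{(1)}<\dots<Y_{(N)}$, interpolate the points $(Y_{(i)},(i-\frac12)/N)$ linearly. Add exponential tails to obtain a continuous, strictly increasing CDF $\hat F_a(\cdot|x)$. Use $\Phi$ for an empty cell.
2. Set $\hat g(y|x)=\hat F_1^{-1}(\hat F_0(y|x)|x)$.
3. For $(\phi,b)\in\Theta$, form the residuals $e_x^{\phi,b}(u)=\phi\big(\hat g(\phi^{-1}(u)|x)\big)-u-b_x$.
4. Return a minimiser $(\hat\psi,\hat\tau)$ of $\max_x\|e_x^{\phi,b}\|_*$ over $\Theta$.

The set $\Theta$ is compact under locally uniform convergence, and the criterion is continuous by (2). Hence a measurable minimiser exists.

### 3.3 Finite sample bound of the scale estimator

**Theorem 1.** For each $\delta\in(0,1)$ there are constants $C,n_0$ with the following property. For all $n\ge n_0$, all $\tau\in\mathcal T$ and every member of $\mathcal P_n(\tau)$, with probability at least $1-\delta$ the output of Algorithm 1 satisfies
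$$\|\hat\psi-\psi\|\le C\,\Omega_t(\tau,n^{-1/2}).$$

Appendix B.1 proves this result and Proposition 1.

## 4 Optimality and explicit rates

### 4.1 A matching lower bound

**Theorem 2.** There is $c>0$ such that, for all $n\ge1$ and $\tau\in\mathcal T$,
$$\inf_{\hat\psi}\ \sup_{\mathcal P_n(\tau)}\ \mathbb P\big(\|\hat\psi-\psi\|\ge c\,\Omega_t(\tau,n^{-1/2})\big)\ge\tfrac14.$$

Thus $\Omega_n:=\Omega_t(\tau,n^{-1/2})$ is the local minimax rate.

The proof, in Appendix B.2, must overcome one obstacle. A rapidly oscillating change of size $n^{-1/2}$ in a CQC is usually easy to detect, because it changes a density by much more. We move the effects by $n^{-1/2}$ at the same time, so that the change in the CQC has constant sign. We then choose a density that is roughly inversely proportional to this change. On the normal-score scale, the combined perturbation is almost exactly a small location shift.

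### 4.2 How many strata are needed?

**Corollary 1.** Let $\rho$ be as in the abstract.

(a) $\Omega_n\to0$ if and only if some $\tau_x$ is irrational. Moreover, $\Omega_n=O(n^{-1/2})$ if and only if $\sum_j2^jq_j^{-t}<\infty$.

(b) For every $\tau$ we have $\Omega_n\ge cn^{-\rho}$. If $(m-1)t=1$, then $\Omega_n\ge cn^{-1/2}\log n$.

(c) For Lebesgue-almost every $\tau$ we have $\Omega_n=n^{-\rho+o(1)}$. If $(m-1)t>1$, then $\Omega_n\asymp n^{-1/2}$ for almost every $\tau$.

(d) If $(m-1)t<1$ and $\inf_k k^{1/(m-1)}\langle k\tau\rangle>0$, then $\Omega_n\asymp n^{-\rho}$.

The implied constants in (a), (c) and (d) may depend on $\tau$.

Some values of $\rho$ are shown below. Bold entries are those where the rate is exactly $n^{-1/2}$ for almost every $\tau$.

| | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|
| $s=1,\ t=0$ | 1/4 | 1/3 | 3/8 |
| $s=2,\ t=0$ | 1/3 | 2/5 | 3/7 |
| $s=2,\ t=1/2$ | 2/5 | 1/2 | **1/2** |
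| $s=2,\ t=3/4$ | 4/9 | **1/2** | **1/2** |

The dependence on $t$ is notable. The scale is determined by the CQCs, whose root-$n$ rate does not depend on $t$. Nevertheless, when $t=0$, no fixed number of strata and no finite smoothness of $\psi$ give that rate for the scale.

With two strata, even analytic models with known effects do not allow it.

**Proposition 2.** Let $m=2$, $\tau\in\mathcal T$ and $M>0$. There is a trigonometric polynomial $T$ with $T(0)=0$ such that the following holds for all large $n$. Consider the two models with uniform $(X,A)$, standard normal treated outcomes, effects $\tau$, and scales $y$ and $y+n^{-1/2}T(y)$. Every estimator has loss at least $Mn^{-1/2}$, with probability at least $1/4$, under one of them.

Appendix B.3 proves both results.

**Remark 1.** The proof of Theorem 1 does not use independence between strata, so the strata may share a control group. The theorem therefore covers the transformation model $\psi(Y)=\mu_Z+U$, where $Z\in\{0,\dots,m\}$ and $U$ is independent of $Z$ with unknown law. Take $\tau_x=\mu_x-\mu_0$, normalised as above. Under Assumption 1 with $t>1/2$, four support points give root-$n$ estimation of $\psi$ for almost every $\tau$, without a continuous regressor.

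## 5 Limitations

We assume that an additive scale exists. This is a real restriction, since (1) forces the CQCs of different strata to commute.

Algorithm 1 uses $s$, $t$ and $L$. For $t>0$ we have no computationally efficient procedure attaining the rate. We have not optimised the constants or run numerical experiments.

The exact rate is proved for $t<1$. Smoother models inherit our upper bounds. For almost every $\tau$, this gives $n^{-1/2}$ when $m\ge3$ and $n^{-1/2+o(1)}$ when $m=2$. Proposition 2 shows that some loss is necessary in the latter case, but we do not determine its size.

## 6 Conclusion

We have determined how accurately finitely many CQCs reveal the scale on which they are additive. The rate depends on the smoothness of the scale, the smoothness of the densities and the approximate common denominators of the effects. For typical effects, root-$n$ estimation is possible exactly when $(m-1)t>1$.

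## A Additional details

### A.1 Notation table

| Notation | Meaning |
|---|---|
| $\varepsilon$ | $n^{-1/2}$, except in Proposition 1 |
| $[f]_t$ | $t$-Hölder constant of $f$ (its oscillation if $t=0$) |
| $C^s$ | Hölder class, with Lipschitz derivative of order $s-1$ for integer $s$ |
| $\operatorname{Per}f$ | $\sum_{l\in\mathbb Z}f(\cdot+l)$ |
| $\Delta_xf$ | $f(\cdot+\tau_x)-f$ |

### A.2 Standard results

**(S1) Jackson's theorem** (DeVore and Lorentz, 1993). A periodic function of bounded $C^\gamma$ norm is uniformly within $Cq^{-\gamma}$ of a trigonometric polynomial of degree less than $q$. For $0<\gamma<1$, its Fejér mean of order $q$ has this accuracy.

**(S2) Interpolation.** On a fixed interval and for $s\ge1$, $\operatorname{Lip}(f)\le C\|f\|_\infty^{1-1/s}\|f\|_{C^s}^{1/s}$.

**(S3) Dirichlet's theorem** (Cassels, 1957). We have $q_j\le2^{j(m-1)}$. If $m=2$, then $k\langle k\tau\rangle\le1$ for infinitely many $k$.

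**(S4) Strong approximation** (Komlós et al., 1975). The empirical CDF $\mathbb U$ of $N$ independent uniform variables can be coupled with a Brownian bridge $B$ so that, for $z>0$,
$$\mathbb P\Big(\sup_v|N(\mathbb U(v)-v)-\sqrt NB(v)|>C\log N+z\Big)\le Ce^{-cz}.$$

**(S5) Two-point bound** (Tsybakov, 2009, Chapter 2). Suppose two sample laws have Kullback–Leibler (KL) divergence at most $1/2$ and scales at distance at least $2a$. Then every estimator has loss at least $a$, with probability at least $1/4$, under one of them.

## B Additional theory

### B.1 Proof of $\hat\psi$ accuracy

We first show that a smooth function is small if it is nearly invariant under all the shifts $\tau_x$.

**Lemma 1 (Stability).** Let $\tau\in\mathcal T$. Let $D$ be continuous on $\mathbb R$, with $D(0)=0$ and $C^s$ norm on $[-1,1]$ bounded by a constant. For numbers $\beta_x$ with $\beta_1=0$, put $R_x=\Delta_xD-\beta_x$ and $\bar R=\max_x\sup_{[-L,L]}|R_x|$. Then, for every $J\ge0$,
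$$\sup_{[-L,L]}|D|\le C\Big\{q_J^{-s}+\bar R+\sum_{j<J}2^j\max_x\mathcal Q_{q_j}(R_x)\Big\}.$$

*Proof.* **Step 1: periodisation.** Fix a smooth $\chi\ge0$ supported in $[-1,1]$ with $\operatorname{Per}\chi=1$. Set $D^\circ=\operatorname{Per}(\chi D)$, which is $1$-periodic with bounded $C^s$ norm. Since $R_1=D(\cdot+1)-D$, telescoping gives
$$\sup_{[-L,L]}|D^\circ-D|\le C\bar R.\tag{3}$$

Define $\zeta_x(u)=\sum_{l\ge1}\{\chi(u+l+\tau_x)-\chi(u+l)\}$. This function is supported in $[-3,3]$ and satisfies $\zeta_x(u-1)-\zeta_x(u)=\Delta_x\chi(u)$. Summation by parts gives
$$\Delta_xD^\circ=\beta_x+\operatorname{Per}\big(\chi(\cdot+\tau_x)R_x\big)+\operatorname{Per}(\zeta_xR_1).\tag{4}$$
The left side has mean zero. Hence $|\beta_x|\le C\bar R$ and $\|\Delta_xD^\circ\|_\infty\le C\bar R$. Both cut-offs in (4) are bounded multiples of members of $\mathcal Z$.

**Step 2: averaging operators.** Let $\bar\tau=(\tau_2,\dots,\tau_m)$, and let $\vartheta(k)\in[-\frac12,\frac12)^{m-1}$ represent $k\bar\tau$ modulo one. For a smooth $b$ supported in $[-\frac14,\frac14]^{m-1}$, with Fourier coefficients $\hat b(p)$, define on $1$-periodic functions
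$$T_bf(u)=\sum_{p\in\mathbb Z^{m-1}}\hat b(p)f(u+p\cdot\bar\tau).$$
This operator multiplies $e^{2\pi iku}$ by $b(\vartheta(k))$.

Suppose that $b(2^{-j}\cdot)$ is supported in $[-\frac14,\frac14]^{m-1}$, with derivatives of each order bounded uniformly in $j$. Integration by parts gives
$$|\hat b(p)|\le C2^{-j(m-1)}(1+2^{-j}|p|)^{-m-1},\qquad\text{so}\qquad\sum_p|\hat b(p)|\le C.\tag{5}$$

Fix a smooth $\lambda$ supported in $[-\frac14,\frac14]^{m-1}$ and equal to one near zero. Put $\lambda_j=\lambda(2^j\cdot)$ and, for $x\ge2$,
$$b_{x,j}(\vartheta)=\{\lambda_j(\vartheta)-\lambda_{j+1}(\vartheta)\}\,\frac{\vartheta_x}{2^j|\vartheta|_2^2}\,\frac{\vartheta_x}{e^{2\pi i\vartheta_x}-1}.$$
The last factor is smooth on the support. Hence (5) applies to both $\lambda_j$ and $b_{x,j}$. Comparing Fourier coefficients gives
$$(T_{\lambda_j}-T_{\lambda_{j+1}})D^\circ=2^j\sum_{x\ge2}T_{b_{x,j}}\Delta_xD^\circ.$$

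**Step 3: summation.** If $b_{x,j}(\vartheta(k))\ne0$, then $k\ne0$ and $\langle k\tau\rangle\le2^{-j-2}$. Two distinct integers satisfying this inequality differ by at least $q_j$, by the definition of $q_j$. So $f\mapsto T_{b_{x,j}}f(u)$ is integration over one period against a bounded multiple of a member of $\mathcal M_{q_j}$. By (4),
$$\|(T_{\lambda_j}-T_{\lambda_{j+1}})D^\circ\|_\infty\le C2^j\max_x\mathcal Q_{q_j}(R_x).$$

Since $\sum_p\hat\lambda(p)=1$, we also have
$$\|D^\circ-T_{\lambda_0}D^\circ\|_\infty\le\sum_p|\hat\lambda(p)|\,|p|_1\max_x\|\Delta_xD^\circ\|_\infty\le C\bar R.$$

Finally, $T_{\lambda_J}$ preserves constants and annihilates the frequencies $0<|k|<q_J$. By (5) and (S1),
$$\Big\|T_{\lambda_J}D^\circ-\int_0^1D^\circ\Big\|_\infty\le Cq_J^{-s}.$$
Adding these estimates bounds the oscillation of $D^\circ$. The result follows from (3) and $D(0)=0$. ∎

Next we show that the true parameter has a small residual.

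**Lemma 2 (Residual at the truth).** Let $(P,\psi,\tau')\in\mathcal P_n(\tau)$ and $n\ge n_0$. With probability at least $1-\delta$, $\max_x\|e_x^{\psi,\tau'}\|_*\le C\varepsilon$.

*Proof.* We use a fixed number of events, each of which has probability as close to one as required when $C$ and $n_0$ are large. Fix $x$ and condition on all the $(X_i,A_i)$. By Hoeffding's inequality we may assume that the two cell counts $N_0,N_1$ exceed $\xi n/2$. Write $e=e_x^{\psi,\tau'}$ and $p=p_x$, and let $G$ be the CDF of $p$.

**Step 1: linearisation.** Within the stratum, the variables $G(\psi(Y_i)-A_i\tau'_x)$ are independent and uniform. Let $\mathbb U_0,\mathbb U_1$ be their empirical CDFs in the two arms. With $u'=u+e(u)$, the definition of $\hat g$ gives $\mathbb U_1(G(u'))=\mathbb U_0(G(u))+O(1/n)$. By (S4), uniformly in $u$,
$$G(u')-G(u)=N_0^{-1/2}B_0(G(u))-N_1^{-1/2}B_1(G(u'))+O(\log n/n).$$

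We may assume that both bridges have bounded Hölder norm of order $\max(\theta,1/3)<1/2$. The right side is then $O(\varepsilon)$. Since $p\ge\eta$ within distance one of $I$, we get $\sup_I|e|\le C\varepsilon$ for large $n$. By (2), this proves the lemma when $t=0$.

Suppose now that $t>0$. On $I$ we have $G(u')-G(u)=p(u)e(u)+O(\varepsilon^{1+t})$. Therefore
$$e=N_0^{-1/2}V_0-N_1^{-1/2}V_1+O(\varepsilon^{1+\theta}),\qquad V_a=(B_a\circ G)/p.$$
By (2) the remainder has $\|\cdot\|_*$ norm $O(\varepsilon)$. Each $V_a$ is bounded and $\theta$-Hölder on $I$. It remains to prove $\mathcal Q_q(V)\le Cq^{-t}$ for all $q$, where $V=(B\circ G)/p$.

**Step 2: Fourier coefficients.** Take a smooth $\chi_0$ supported in $(-4,4)$ and equal to one on $[-3,3]$. Extend $W=\chi_0\,(B\circ G)$ and $\chi_0/p$ with period $8$, so that frequencies $\omega$ lie in $\mathbb Z/8$. By (S1), $\chi_0/p$ is within $Cq^{-t}$ of a deterministic trigonometric polynomial $\pi_q$ with frequencies $|\omega|\le q/4$.

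Let $|\omega|\ge q/2$. All frequencies of $f(u)=\pi_q(u)e^{-2\pi i\omega u}$ have modulus at least $|\omega|/2$. By Parseval's identity, its mean-zero primitive $F$ has $L^2[-4,4]$ norm at most $C/|\omega|$. Put
$$\Lambda(v)=\int_v^\infty\chi_0f=-\chi_0(v)F(v)-\int_v^\infty\chi_0'F.$$
By the covariance formula for the bridge, $\int_{-4}^4Wf$ is a centred complex Gaussian variable with variance $\operatorname{Var}\Lambda(U)$, where $U\sim G$. Since $p\le L$ on $[-4,4]$, this variance is at most $C/\omega^2$.

For each $\omega$ there are at most $2|\omega|$ admissible values of $q$. A Gaussian union bound therefore gives
$$|\widehat{\pi_qW}(\omega)|\le C\,\frac{\log(3+|\omega|)}{|\omega|}\qquad\text{for all }q\ge1,\ |\omega|\ge q/2.\tag{6}$$

**Step 3: sparse sums.** Let $\zeta\in\mathcal Z$ and $\nu\in\mathcal M_q$. The period-$8$ Fourier coefficients of $\zeta$ are $O((1+|\omega|)^{-2})$. Its partial sum $\zeta_q$ over $|\omega|\le q/4$ is therefore within $C/q$ of $\zeta$, and has coefficients of bounded absolute sum. Put $Z=\zeta_q\pi_qW$. Then $|\zeta V-Z|\le Cq^{-t}$ on $[-4,4]$, and (6) gives
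$$|\hat Z(k)|\le C\log(3+|k|)/|k|\qquad\text{for integers }|k|\ge q.$$

Bernstein's inequality gives $\|(\zeta_q\pi_q)'\|_\infty\le Cq$, so $[Z]_{1/3}\le Cq^{1/3}$. By (S1), $Z$ is within $C/q$ of its Fejér mean with frequency cut-off $q^4$.

When this mean is integrated against $\nu$ over $[-4,4)$, non-integer frequencies contribute nothing. The integer frequencies that contribute are nonzero and, together with $0$, are $q$-separated. Hence
$$\Big|\int\zeta V\,d\nu\Big|\le Cq^{-t}+C\log(3+q)\sum_{l=1}^{q^3}\frac1{lq}\le Cq^{-t},$$
where the last step uses $t<1$. ∎

#### B.1.1 Proof of Theorem 1

Work on the event of Lemma 2. The true residuals $e_x$ and the fitted residuals $\hat e_x$ then have $\|\cdot\|_*$ norm at most $C\varepsilon$. Put
$$D=\hat\psi\circ\psi^{-1}-\mathrm{id},\qquad d=\sup_{[-L,L]}|D|,\qquad\beta_x=\hat\tau_x-\tau'_x.$$
The function $D$ vanishes at $0$, is $L^2$-Lipschitz, and has bounded $C^s$ norm on $[-L,L]$. Also $\|\hat\psi-\psi\|\le d$. Since $\Omega_t\ge\varepsilon$, we may assume $d\ge\varepsilon$.

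Define $R_x=\Delta_xD-\beta_x$, where the shifts are given by the centre $\tau$ of the local model. Expressing $\hat\psi(\hat g(\psi^{-1}(u)|x))$ through each of the two residuals gives
$$R_x(u)=\hat e_x(u+D(u))-e_x(u)-\big\{D(u+\tau'_x+e_x(u))-D(u+\tau_x)\big\}.$$
If $|u|\le L$, then $u+D(u)\in I$. Hence $\bar R\le C\varepsilon$.

Now let $|u|\le3$. For large $n$, both arguments of $D$ inside the braces lie in $[-6,6]$, and they differ by $O(\varepsilon)$. By (S2), the term in braces is $O(\varepsilon d^{1-1/s})=O(\varepsilon d^\theta)$. The second term of $\|\cdot\|_*$ gives $|\hat e_x(u+D(u))-\hat e_x(u)|\le C\varepsilon d^\theta$. Thus $R_x=\hat e_x-e_x+O(\varepsilon d^\theta)$ on $[-3,3]$, and
$$\mathcal Q_q(R_x)\le C\varepsilon(q^{-t}+d^\theta).$$
Lemma 1 now gives, for every $J$,
$$d\le C_1\Big\{q_J^{-s}+\varepsilon+\varepsilon\sum_{j<J}2^j(q_j^{-t}+d^\theta)\Big\}.\tag{7}$$

Enlarge $C_1$ so that $C_1\ge L^3\ge d$. Let $J$ be the first index with $C_1q_J^{-s}\le d/2$. If there is none, then $q_j$ is bounded and $S_j\to\infty$, so $\Omega_t\ge d/(2C_1)$.

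Otherwise $J\ge1$. For $j<J$ we have $d<2C_1q_j^{-s}$, and so $d^\theta\le Cq_j^{-t}$. Substituting in (7) and absorbing its first term gives $d\le CS_{J-1}$. Therefore
$$d\le C\min\{q_{J-1}^{-s},S_{J-1}\}\le C\,\Omega_t.\qquad∎$$

#### B.1.2 Proof of Proposition 1

The criterion is at most $L\varepsilon$ at the truth. Hence $|\hat\psi(g^*(y|x))-\hat\psi(y)-\hat\tau_x|\le2L\varepsilon$ for $|y|\le L^2$. Take $D$ and $R_x$ as above, with $\tau'=\tau$. Substituting $y=\psi^{-1}(u)$ gives $\bar R\le2L\varepsilon$. By (2) and Lemma 1, inequality (7) holds with $t=\theta=0$. The argument following (7) completes the proof. ∎

### B.2 Proof of the lower bound

The next lemma constructs a coordinate in which an oscillating displacement is almost a translation.

**Lemma 3 (Straightening).** Fix $\sigma\in(0,1)$, and suppose $1\le K\le\min(\varepsilon^{-1},C\varepsilon^{-\sigma})$. Let $w$ be smooth on $\mathbb R$, with
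$$\|w-1\|_\infty+[w]_t\le C\kappa,\qquad\|w^{(l)}\|_\infty\le C_l\kappa K^{l-t}\quad(l\ge1).\tag{8}$$
If $\kappa$ is small enough, there is a smooth $H$ with $H(0)=0$ and $\|H'-1\|_\infty+[H']_t\le C'\kappa$ such that
$$H(u+\varepsilon w(u))=H(u)+\varepsilon\{1+z(u)\},\qquad\|z\|_\infty+\|z'\|_\infty\le C'\kappa.$$
Neither $C'$ nor the threshold for $\kappa$ depends on $\varepsilon$ or $K$, and $C'$ does not depend on $\kappa$.

*Proof.* Let $\|f\|_{(l)}=\max_{0\le i\le l}K^{-i}\|f^{(i)}\|_\infty$, and define
$$\mathcal Af(u)=\int_0^1\{f(u+v\varepsilon w(u))-f(u)\}\,dv=\varepsilon w(u)\int_0^1(1-v)f'(u+v\varepsilon w(u))\,dv.$$
Since $\varepsilon K\le1$, the $i$th derivative of $u\mapsto u+v\varepsilon w(u)$ is $O(K^{i-1})$ for $i\ge1$. The chain and product rules give
$$\|\mathcal Af\|_{(l)}\le C_l\varepsilon\|f'\|_{(l)}\le C_l\varepsilon K\|f\|_{(l+1)}.$$
The function $f=1/w$ also satisfies (8), with new constants. Iterating gives
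$$\|\mathcal A^if\|_{(1)}\le C_i\kappa(\varepsilon K)^iK^{-t}\qquad(i\ge1).$$

Fix an integer $N\ge\sigma/(1-\sigma)$ and define $H$ by $H(0)=0$ and $H'=\sum_{i=0}^{N-1}(-\mathcal A)^if$. The bound on $H'$ follows from $[\,\cdot\,]_t\le2K^t\|\cdot\|_{(1)}$. Moreover,
$$H(u+\varepsilon w(u))-H(u)=\varepsilon w\,(H'+\mathcal AH')=\varepsilon\{1-w(-\mathcal A)^Nf\}.$$
So $z=-w(-\mathcal A)^Nf$, and $\|z\|_\infty+\|z'\|_\infty\le C\kappa K(\varepsilon K)^N\le C'\kappa$. ∎

We also need a KL bound. Let $b$ be bounded and smooth with $|\varepsilon b'|\le1/2$, and let $U\sim\Phi$. The divergence of the CDF $\Phi(v)$ relative to the CDF $\Phi(v+\varepsilon b(v))$ is
$$\mathbb E\big[\varepsilon Ub(U)+\tfrac12\varepsilon^2b(U)^2-\log(1+\varepsilon b'(U))\big]\le\varepsilon^2\,\mathbb E\big[\tfrac12b(U)^2+b'(U)^2\big].\tag{9}$$
Here we used $\mathbb E[Ub(U)]=\mathbb E[b'(U)]$, and $a-\log(1+a)\le a^2$ for $|a|\le1/2$.

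#### B.2.1 Proof of Theorem 2

Write $\Omega=\Omega_t(\tau,\varepsilon)$. Let $J$ attain the maximum in Definition 2 and put $K=q_J$, so that $K^{-s}\ge\Omega\ge\varepsilon$.

If $s>1$, the condition on $K$ in Lemma 3 holds with $\sigma=1/s$. If $s=1$, then $t=0$, and the condition holds with $\sigma=(m-1)/m$ by Corollary 1(b). The proof of that corollary uses only Definition 2 and elementary number theory.

Below, $\kappa>0$ is a small constant chosen last.

**Step 1: the perturbed scale.** If $t=0$, let $\mathcal J=\{J\}$. If $t>0$, group the indices $j\le J$ according to the interval $[2^i,2^{i+1})$ containing $q_j$, and let $\mathcal J$ consist of the largest index in each group.

In both cases, summing geometric series gives $\sum_{j\in\mathcal J}\varepsilon2^jq_j^{-t}\ge S_J/4\ge\Omega/4$. We can therefore choose $0\le a_j\le\varepsilon2^jq_j^{-t}$ with $\sum_{j\in\mathcal J}a_j=\Omega/4$. Set
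$$D(y)=\kappa\sum_{j\in\mathcal J}a_j\{1-\cos(2\pi q_jy)\},\qquad\tilde\psi=\mathrm{id}+D.$$

The mean of $D$ over $[0,1]$ is $\kappa\Omega/4$, so
$$\|\tilde\psi-\mathrm{id}\|\ge\kappa\Omega/4.\tag{10}$$
Since $\Omega\le K^{-s}$, we have $\|D\|_{C^s}\le C\kappa$ and $\|D^{(l)}\|_\infty\le C_l\kappa K^{l-s}$. For small $\kappa$ it follows that $\tilde\psi\in\Psi$ and $[\tilde\psi']_t\le C\kappa$. It also follows that the $l$th derivative of $\tilde\psi^{-1}$ is $O(K^{l-1})$ for $l\ge1$.

We compare a model with parameters $(\mathrm{id},\tau)$ to one with parameters $(\tilde\psi,\tilde\tau)$, where $\tilde\tau_1=1$ and $\tilde\tau_x=\tau_x+\varepsilon$ for $x\ge2$. In both, $(X,A)$ is uniform.

**Step 2: the outcome laws.** Since $D$ is $1$-periodic, both models have CQC $y+1$ in stratum 1. We use the untreated CDF $\Phi$ there in both.

Fix $x\ge2$ and let $E=\varepsilon^{-1}\Delta_xD$. This is a sum of sinusoids with frequencies $q_j$, $j\in\mathcal J$. As $\langle q_j\tau\rangle\le2^{-j}$, their amplitudes are at most $2\pi\kappa q_j^{-t}$. There is one term if $t=0$, and at most one per dyadic interval if $t>0$. Hence
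$$\|E\|_\infty+[E]_t\le C\kappa,\qquad\|E^{(l)}\|_\infty\le C_l\kappa K^{l-t}\quad(l\ge1).$$
For $0<t<1$, the Hölder bound uses $\sum_i2^{-it}\min(1,2^ih)\le Ch^t$.

By the chain rule, $w(u)=1-E(\tilde\psi^{-1}(u)-\tau_x)$ satisfies (8). Take $H$ and $z$ from Lemma 3. In both models, let the treated CDF be
$$F_1(y|x)=\Phi(H(\tilde\psi(y))).$$

Equation (1) then determines the untreated CDFs. With $u=\tilde\psi(y+\tau_x)$ we have $\tilde\psi(y)+\tilde\tau_x=u+\varepsilon w(u)$. The untreated CDFs in the two models are therefore
$$\Phi(H(u))\qquad\text{and}\qquad\Phi\big(H(u+\varepsilon w(u))\big)=\Phi\big(H(u)+\varepsilon\{1+z(u)\}\big).\tag{11}$$

**Step 3: membership of the model.** On its model's additive scale, each untreated CDF has the form $\Phi\circ\Gamma$, where $\Gamma$ is one of
$$\mathrm{id},\qquad\tilde\psi^{-1},\qquad H(\tilde\psi(\cdot+\tau_x)),\qquad H(\cdot+\tilde\tau_x).$$
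For small $\kappa$, each satisfies $|\Gamma(0)|\le3$, $|\Gamma'-1|\le1/10$ and $[\Gamma']_t\le1$. The density $\varphi(\Gamma)\Gamma'$ is thus bounded by $L$ and has $t$-Hölder constant at most $L$. It is at least $\varphi(2L^3)/2\ge\eta$ on $[-L^3-1,L^3+1]$. Both models belong to $\mathcal P_n(\tau)$.

**Step 4: divergence.** KL divergence is unchanged by the increasing change of variable $v=H(u)$. Apply (9) to (11) with $b=1+z\circ H^{-1}$. For small $\kappa$, the divergence in each untreated cell is at most $\varepsilon^2$.

The treated laws agree, so the divergence between the two samples is at most $n\varepsilon^2/2=1/2$. Now (10) and (S5) prove the theorem with $c=\kappa/8$. ∎

### B.3 Proof of the explicit rates

#### B.3.1 Proof of Corollary 1

Write $r=m-1$.

(a) If all the effects are rational, with common denominator $q$, then $q_j\le q$ and $\Omega_n\ge q^{-s}$. Otherwise $q_j\to\infty$. By monotonicity, $\Omega_n\le\max(q_J^{-s},S_J)$ for each fixed $J$, so $\Omega_n\to0$. Finally,
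$$\sqrt n\,\Omega_n=\max_J\min\Big\{\sqrt n\,q_J^{-s},\ \sum_{j\le J}2^jq_j^{-t}\Big\}$$
increases to $\sum_j2^jq_j^{-t}$.

(b) By (S3), for every $J$,
$$\Omega_n\ge\min\Big\{2^{-Jrs},\ \varepsilon\sum_{j\le J}2^{j(1-rt)}\Big\}.$$
Choose $2^J\asymp\varepsilon^{-1/(rs+1-rt)}$ if $rt<1$, choose $2^J\asymp\varepsilon^{-1/(2rs)}$ if $rt=1$, and choose $J=0$ if $rt>1$.

(c) and (d). Suppose $\langle k\tau\rangle\ge ck^{-\gamma}$ for all $k$. Then $q_j\ge(c2^j)^{1/\gamma}$, so
$$\Omega_n\le C\sup_J\min\Big\{2^{-Js/\gamma},\ \varepsilon\sum_{j\le J}2^{j(1-t/\gamma)}\Big\}.$$
This is $O(\varepsilon)$ if $\gamma<t$, and $O(\varepsilon^{s/(s+\gamma-t)})$ if $\gamma>t$. Taking $\gamma=1/r$ and using (b) proves (d).

The set of $\tau$ with $\langle k\tau\rangle<k^{-\gamma}$ has measure $O(k^{-r\gamma})$. By the Borel–Cantelli lemma, almost every $\tau$ satisfies the supposition for every $\gamma>1/r$, with $c$ depending on $\tau$ and $\gamma$. Taking $\gamma$ arbitrarily close to $1/r$ and using (b) proves (c). ∎

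#### B.3.2 Proof of Proposition 2

By (S3), for any $N$ there are distinct positive integers $k_1,\dots,k_N$ with $k_i\langle k_i\tau\rangle\le1$. Put
$$T(y)=\kappa N^{-1/2}\sum_{i=1}^N\{1-\cos(2\pi k_iy)\},\qquad b=-\Delta_2T.$$
Orthogonality gives $\int_0^1(b^2+b'^2)\le C\kappa^2$, with $C$ independent of $N$. On the other hand, $\sup_{[0,1]}T\ge\int_0^1T=\kappa\sqrt N$.

The two models agree in stratum 1. In stratum 2 their CQCs are $y+\tau_2$ and $y+\tau_2+\varepsilon b_n(y)$. For fixed $T$, a Taylor expansion of (1) and of its derivative shows that $b_n\to b$ and $b_n'\to b'$ uniformly.

The periodisation of $\varphi$ is bounded. So (9) bounds the divergence between the two samples by $C\kappa^2+o(1)$. Fix $\kappa$ so that $C\kappa^2\le1/4$, and then fix $N$ so that $\kappa\sqrt N\ge2M$. The claim follows from (S5) for all large $n$. ∎
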